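# The Statistical Price of Constraints in Robust Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A safe policy must keep to its constraints when the dynamics differ from those it was trained on. Robust constrained Markov decision processes formalise this requirement. This paper determines when they need more samples than constrained or robust problems alone. With $S$ states, $A$ actions, $m$ constraints and a fixed discount factor, the minimax sample complexity of a globally $\epsilon$-optimal policy is $\tilde\Theta(SA/\epsilon^2)$ under $\chi^2$ uncertainty, $\tilde\Theta(SA\min\{m,S\}/\epsilon^2)$ under total variation uncertainty, and $\tilde\Theta(S^2A/\epsilon^2)$ under Wasserstein uncertainty, the last already for one constraint. For non-trivial $\phi$-divergence balls in general, the dependence on $m$ is essentially logarithmic if $\phi$ is superlinear and at least linear otherwise. The logarithmic bound comes from a trust region algorithm whose sample size per unknown distribution does not depend on the state space. The algorithm also solves a class of non-rectangular problems without residual error.

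## 1 Introduction

Reinforcement learning agents are often trained in a simulator and deployed under safety requirements. Constrained Markov decision processes (CMDPs; Altman, 1999) model the requirements, and robust MDPs (RMDPs; Iyengar, 2005; Nilim and El Ghaoui, 2005) model the error of the simulator. For a fixed discount factor, $\tilde O(SA/\epsilon^2)$ samples suffice for a CMDP with one constraint (Vaswani et al., 2022). They also suffice for an RMDP with $\chi^2$, total variation (TV) or Wasserstein uncertainty (Xu et al., 2023).

Robust constrained MDPs (RCMDPs; Russel et al., 2020) combine the two, and are much less well understood. Each cost has its own worst-case dynamics, so the costs cannot be merged into one value function. Optimal policies may need memory, and a single transition must then be evaluated against a large family of continuation values. Estimating the entire model avoids this difficulty, but takes about $S^2A/\epsilon^2$ samples.

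Bossens and Nitanda (2025) ask whether RCMDPs are intrinsically harder to optimise than CMDPs in the sample-based setting. We answer the statistical form of this question, for all algorithms and with the optimum over all policies as the benchmark. **The answer depends on whether the adversary only reweights nominal outcomes or can also move probability to new ones.** Under reweighting, constraints are almost free. Under TV uncertainty, each constraint costs as much as another MDP, until the cost of estimating the model is reached. Under Wasserstein uncertainty, the first constraint already reaches that cost. The precise statements are Theorems 1–4.

The analysis uses the following techniques:

- **Planning with the history inserted:** to choose an action, we add the observed history to the sample and solve the empirical problem. The *expected* decision rule is then near-optimal, even if each individual solution overfits (Lemma 4).
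- **Localised averaging:** averaging independent solutions in a trust region locates their expectation to half the radius. Logarithmically many rounds suffice, which preserves the $\epsilon^{-2}$ rate (Lemma 5).
- **Non-rectangular RCMDPs:** a $d$-dimensional family of dynamics can be treated as exponentially many constraints, at a cost linear in $d$ (Theorem 2).
- **Constraints that encode an $\ell_1$ distance:** when the adversary can move mass, the Lagrangian value of an action can encode the distance of its transition law from uniform. This distance is nearly as hard to estimate as the law itself (Lemmas 7 and 8).

Our results concern samples. The trust region algorithm takes time exponential in the horizon, and we do not claim that its polynomial sample dependence on the horizon is optimal.

## 2 Related work

### 2.1 Robust constrained objectives

Over stationary policies, strong duality can fail (Ma et al., 2025) and approximate optimisation is NP-hard even for rectangular sets (Kitamura et al., 2026). The global guarantee of Kitamura et al. (2025) has been withdrawn in an erratum.

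The closest work is that of Ganguly and Ghosh (2025), who show that memory can be necessary and use the same dynamic adversary as we do. Their bound is linear in $SA$, but it compares only with policies that satisfy the constraint on every trajectory. We compare with all policies that satisfy the constraints in worst-case expectation.

### 2.2 Uncertainty sets

Without constraints, TV sets are statistically easier than $\chi^2$ sets (Shi et al., 2023). Theorem 3 shows that many constraints reverse this order.

Li (2026) shows that superlinear growth of $\phi$ decides whether one worst-case expectation has a distribution-free sample complexity when the ball is confined to the nominal support. That obstruction can be removed by letting the ball leave the support. Our balls may leave the support, so the separation in Theorem 4 has a different cause, namely the constraints.

### 2.3 Policy optimisation algorithms

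Bossens and Nitanda (2025) state sample bounds for mirror descent over stationary policies. For non-rectangular sets, their bound has the residual error of Li et al. (2023). We do not use their analysis: its performance-ratio lemma bounds one value by a multiple, greater than one, of another, which fails when the two values are equal and negative. Table 1 compares the guarantees.

**Table 1.** Tabular sample bounds for a fixed discount factor or horizon, omitting logarithms.

| Work | Setting | Benchmark | Samples |
|---|---|---|---|
| Vaswani et al. (2022) | no uncertainty, $m=1$ | global optimum | $SA/\epsilon^2$ |
| Xu et al. (2023) | $\chi^2$, TV, Wasserstein, $m=0$ | global optimum | $SA/\epsilon^2$ |
| Bossens and Nitanda (2025) | rectangular | stationary optimum | $\epsilon^{-3}$ (stated) |
| Bossens and Nitanda (2025) | non-rectangular | the same, with residual error | $\epsilon^{-5}$ (stated) |
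| Ganguly and Ghosh (2025) | $\chi^2$, TV, $m=1$ | feasible on every trajectory | $SA/\epsilon^2$ |
| **Theorem 2** | $d$-parameter tilts | global optimum | $SAd/\epsilon^2$ |
| **Theorem 3** | $\chi^2$ | global optimum | $SA/\epsilon^2$, tight |
| **Theorem 3** | TV | global optimum | $SA\min\{m,S\}/\epsilon^2$, tight |
| **Theorem 3** | Wasserstein | global optimum | $S^2A/\epsilon^2$, tight |

Several of our ingredients have precedents. Our algorithm combines bagging (Breiman, 1996), leave-one-out symmetry (Haussler et al., 1994) and iterative localisation (Feldman et al., 2020). Lemma 2 uses rearrangements as in Kusuoka (2001), and Lemma 3 follows sparse sampling (Kearns et al., 2002). The TV upper bound uses set-valued backward induction (Chen et al., 2013). The lower bounds use paired perturbations (Paninski, 2008) and moment matching (Lepski et al., 1999; Cai and Low, 2011), as in the estimation of $\ell_1$ distances (Jiao et al., 2018).

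## 3 Preliminaries

An RCMDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, of sizes $S$ and $A$, a starting distribution $\rho$, and a discount factor $\gamma\in(0,1)$. It has costs $c_0,\dots,c_m:\mathcal S\times\mathcal A\to[0,1]$ and thresholds $b_1,\dots,b_m$.

After action $a$ in state $s$, an outcome $\omega$ in a finite set $\Omega$ is observed, and the next state is $f(s,a,\omega)$. The nominal law $\mu_{s,a}$ of the outcome is one of $D$ unknown laws. A *sample* is a draw from one of these laws, chosen adaptively by the learner. Everything else is known, including which law each pair uses.

The *tabular* setting has $\Omega=\mathcal S$, $f(s,a,\omega)=\omega$ and $D=SA$. A control system driven by one noise source has $D=1$, however finely its states and noise are discretised.

An *uncertainty rule* maps a law $\mu$ to a non-empty compact convex set $\mathcal U(\mu)\subseteq\Delta(\Omega)$. We write $\sigma(v)=\max_{q\in\mathcal U(\mu)}\mathbb E_qv$. Our main examples are two kinds of ball of radius $r$.

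- A *$\phi$-divergence ball* uses $\sum_{\mu(\omega)>0}\mu(\omega)\phi(q(\omega)/\mu(\omega))+\phi_\infty\, q(\{\mu=0\})$, where $\phi_\infty=\lim_{w\to\infty}\phi(w)/w$. Here $\phi$ is convex, lower semicontinuous and finite near $1$, with $\phi(1)=0$. It is *superlinear* if $\phi_\infty=\infty$. The choices $(w-1)^2$ and $|w-1|/2$ give $\chi^2$ and TV.
- A *Wasserstein ball* uses the 1-Wasserstein distance for a known metric on $\Omega$ of diameter at most one.

A history of length $|h|=t$ is $h=(s_0,a_0,\omega_0,\dots,a_{t-1},\omega_{t-1})$. It determines a current state $s(h)$, and its extensions are written $ha\omega$. A policy $\pi$ maps histories to distributions over actions.

A *scenario* $j$ consists of a cost $c_j$ and a rule $\mathcal U_{j,s,a}$ for each pair. An adversary $\nu$ for scenario $j$ chooses the outcome law from $\mathcal U_{j,s,a}(\mu_{s,a})$ after every history and action. Define
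$$V^j_{\pi,\nu}=(1-\gamma)\,\mathbb E_{\pi,\nu}\sum_{t\ge0}\gamma^tc_j(s_t,a_t),\qquad V^j_\pi=\sup_\nu V^j_{\pi,\nu}.$$
The RCMDP problem, which we assume to be feasible, is
$$V^*=\inf_\pi\{V^0_\pi:\ V^j_\pi\le b_j\text{ for all }j\in[m]\}.$$
An *$\epsilon$-solution* satisfies $V^0_\pi\le V^*+\epsilon$ and $V^j_\pi\le b_j+\epsilon$ for all $j\in[m]$. In Section 5 the objective may also be a maximum over several scenarios. We write $M$ for the total number of scenarios, so that ordinarily $M=m+1$.

A static adversary, which fixes one transition kernel, is no stronger than ours. Against a stationary policy it is equally strong (Iyengar, 2005). An $\epsilon$-solution therefore also competes with the best stationary policy of the static $(s,a)$-rectangular problem.

## 4 The sequence form for RCMDPs

We recall the sequence form of Koller et al. (1996), treating the scenario as a hidden type of the adversary (Aumann and Maschler, 1995).

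Truncation after $H$ steps lowers values by at most $\gamma^H$. Whenever $H$ is fixed, values refer to the truncated problem. Put $c_j(h,a)=(1-\gamma)\gamma^{|h|}c_j(s(h),a)$. The robust cost-to-go vanishes at length $H$, lies in $[0,\gamma^{|h|}]$, and satisfies
$$V^j_\pi(h)=\sum_a\pi(a|h)\big[c_j(h,a)+\sigma_{j,s(h),a}(V^j_\pi(ha\,\cdot))\big].\tag{1}$$

Let $R_\pi(h,a)$ be the product of the action probabilities along $(h,a)$. Let $y_\nu(h)$ be $\rho(s_0)$ times the product of the outcome probabilities along $h$. We write $\mu(h)$ for the same product under the nominal laws. Then
$$V^j_{\pi,\nu}=\sum_{h,a}R_\pi(h,a)\,y_\nu(h)\,c_j(h,a).\tag{2}$$
Given thresholds for all scenarios, including the objective, put $\Phi(\pi)=\max_j(V^j_\pi-b_j)$.

**Lemma 1 (Convexity and duality).**

**a)** For any convex combination of policies, some policy has all its robust values at most the corresponding combination of theirs. This also holds without truncation.

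**b)** Let $\Pi'$ consist of the $H$-step policies with given decision rules at times $0,\dots,t$. There are a probability vector $\lambda$ and adversaries $\nu_j$ such that
$$\min_{\Pi'}\Phi=\min_{\pi\in\Pi'}\sum_j\lambda_j(V^j_{\pi,\nu_j}-b_j).$$

*Proof.* The vectors $R_\pi$ are the non-negative solutions of $\sum_aR(s_0,a)=1$ and $\sum_{a'}R(ha\omega,a')=R(h,a)$. They form a convex set, and (2) gives a).

Those arising from $\Pi'$ form a polytope. The vectors $y_\nu$ are described by $y(s_0)=\rho(s_0)$ and the convex conditions $y(ha\,\cdot)\in y(h)\,\mathcal U_{j,s(h),a}(\mu_{s(h),a})$. Hence the tuples $(\lambda_j,\lambda_jy_{\nu_j})_j$ form a compact convex set. The payoff is bilinear by (2), so the minimax theorem gives b). ∎

Part a) also converts our upper bounds into exact feasibility. Suppose some policy satisfies every constraint with a known slack $\zeta\le1$. Mixing it in with weight $\epsilon/2$ shows that lowering the thresholds by $\epsilon\zeta/2$ raises $V^*$ by at most $\epsilon/2$. An $(\epsilon\zeta/2)$-solution of the tightened problem is thus feasible and $\epsilon$-optimal.

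## 5 Localised Bagged Policy Optimisation for RCMDPs

We now introduce Localised Bagged Policy Optimisation (LBPO). Section 5.1 states its assumption and Section 5.2 studies the empirical model. Section 5.3 analyses the algorithm, and Section 5.4 treats non-rectangular sets.

### 5.1 General assumptions

Fix $L\ge1$ and $\eta\in(0,1)$, and put $\tau=L/\eta$.

**Assumption 1 (Reweighting).** Every uncertainty rule has one of two forms.

1. It is a ball $\{w\mu: w\ge0,\ \mathbb E_\mu w=1,\ \mathbb E_\mu\phi(w)\le r\}$, and every random variable $W\ge0$ with $\mathbb EW=1$ and $\mathbb E\phi(W)\le r$ satisfies
$$\mathbb E(W-\tau)_+\le\eta,\qquad \mathbb E\min(W,\tau)^2\le L.$$
2. It is a single *tilt* $\{g\mu/\mathbb E_\mu g\}$, for a known $g:\Omega\to[1,L]$.

A $\chi^2$ ball satisfies the assumption with $L=1+r$, for every $\eta$. The likelihood ratio bound $w\le L$ also satisfies it for every $\eta$.

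Every superlinear $\phi$, including the KL divergence, satisfies it with some finite $L=L(\phi,r,\eta)$. Indeed, uniform integrability gives $L\ge2$ with $\mathbb E[W1\{W>L/2\}]\le\eta/2$ for all admissible $W$. This bounds the tail, and $\mathbb E\min(W,\tau)^2\le L/2+\tau\eta/2=L$.

### 5.2 Analysis of the empirical model

A *batch* $Z$ contains $n$ independent draws from each of the $D$ laws for each time $t<H$. Its *empirical model* uses the empirical laws of the time-$t$ draws as the nominal laws at time $t$. Hats denote quantities in this model, and $\|\cdot\|_p$ is the $L^p$ norm over the draws. For a sufficiently large absolute constant $C$, we require
$$8H\eta\le1,\qquad p\ge\max\{2,\ \log_2M+H\log_2(nA)\},\qquad n\ge \frac{CLp\ln^2(e\tau)}{\eta^2}.\tag{3}$$

**Lemma 2 (One-step accuracy).** Under Assumption 1 and (3), let $\hat\mu$ be the empirical law of $n$ draws from $\mu$.

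**a)** If $X:\Omega\to[0,\tau]$ and $\mathbb E_\mu X^2\le L$, then $\|\mathbb E_{\hat\mu}X-\mathbb E_\mu X\|_p\le\eta$.

**b)** If $v:\Omega\to[0,1]$, then $\|\hat\sigma(v)-\sigma(v)\|_p\le2\eta$.

**c)** For $q\in\mathcal U(\mu)$, let $w=\min(q/\mu,\tau)$, with $w=0$ where $\mu=0$. Then $1-\eta\le\mathbb E_\mu w\le1$, $\mathbb E_\mu w^2\le L$, and
$$\Big\|\sup_{v:\Omega\to[0,1]}\big(\mathbb E_{\hat\mu}[wv]-\hat\sigma(v)\big)\Big\|_p\le\eta .$$

*Proof.* Quantile couplings transfer feasible densities between $\mu$ and $\hat\mu$. The full proof is in Appendix A.1. ∎

**Lemma 3 (Policy evaluation).** Under the same conditions, every fixed policy satisfies $\big\|\max_j|\hat V^j_\pi-V^j_\pi|\big\|_p\le4H\eta$.

*Proof.* Fix $s_0$. Each $\hat\sigma$ is 1-Lipschitz for the maximum norm on the sampled outcomes. By (1), the error at $s_0$ is at most
$$\sum_{t<H}\max_{j,h,a}\big|(\hat\sigma-\sigma)(V^j_\pi(ha\,\cdot))\big|,$$
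where $h$ ranges over the length-$t$ histories from $s_0$ made of sampled outcomes. Given the draws before time $t$, the maximum has at most $M(nA)^H\le2^p$ terms. Each has $L^p$ norm at most $2\eta$ by Lemma 2b, so the maximum has norm at most $4\eta$. Sum over $t$ and average over $s_0$. ∎

### 5.3 Analysis of LBPO

Lemma 3 does not apply to a policy fitted to the batch, and empirical minimisers can overfit in high-dimensional convex problems (Feldman, 2016). LBPO therefore plans separately for each history.

For a history $h$ of length $t$, obtain $Z^h$ from $Z$ as follows: for each $u<t$, replace the first time-$u$ draw from $\mu_{s_u,a_u}$ by $\omega_u$. Put
$$K=\lceil\log_2(A/\eta)\rceil,\qquad B=\lceil8\ln(2A\tau^H/\eta)\rceil .$$

**Algorithm 1 (LBPO).** For $t=0,\dots,H-1$:

1. Let $\pi_t^0$ be the uniform decision rule on histories of length $t$.
2. For $k=0,\dots,K-1$:
   - Let $\Pi_{t,k}$ contain the policies that use $\pi_0,\dots,\pi_{t-1}$ before time $t$ and satisfy $|\pi(a|h)-\pi^k_t(a|h)|\le2^{-k}$ for all $a$ and all $|h|=t$. Later decisions are unrestricted.
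   - Let $\mathrm{Plan}(Z)$ minimise $\hat\Phi$ over $\Pi_{t,k}$, with ties broken as a function of the empirical laws.
   - Draw fresh batches $Z_1,\dots,Z_B$. For every $|h|=t$, set $\pi_t^{k+1}(\cdot|h)=\frac1B\sum_{l=1}^B\mathrm{Plan}(Z_l^h)(\cdot|h)$.
3. Fix $\pi_t=\pi_t^K$.

The output is $(\pi_0,\dots,\pi_{H-1})$, continued arbitrarily. We define $\Pi_{t,K}$ in the same way as the other trust regions. The next two lemmas assume Assumption 1 and (3), and are conditional on all earlier rounds.

**Lemma 4 (Near-optimality of the expected rule).** For $|h|=t$, let $\bar\pi(\cdot|h)=\mathbb E_Z\,\mathrm{Plan}(Z^h)(\cdot|h)$. Some policy $\pi'$ beginning with $\pi_0,\dots,\pi_{t-1},\bar\pi$ satisfies
$$\Phi(\pi')\le\min_{\Pi_{t,k}}\Phi+21H\eta .$$

*Proof.* Lemma 1b gives adversaries that certify the value of $\bar\pi$. They do not depend on $Z$, so Lemma 2 transfers them to the empirical model. The full proof is in Appendix A.2. ∎

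We also need to truncate an adversary $\nu$. Let $W_\nu(h)$ be the product along $h$ of its truncated densities from Lemma 2c. Then $W_\nu\le\tau^H$ and $\mu(h)W_\nu(h)\le y_\nu(h)$. Each step loses at most a fraction $\eta$ of the mass. Thus, for all $\pi$ and $u<H$,
$$\sum_{|h|=u,\,a}R_\pi(h,a)\big(y_\nu(h)-\mu(h)W_\nu(h)\big)\le H\eta.\tag{4}$$

**Lemma 5 (Halving the trust region).** $\mathbb E\min_{\Pi_{t,k+1}}\Phi\le\min_{\Pi_{t,k}}\Phi+23H\eta$.

*Proof.* Call a length-$t$ history *bad* if $|\pi_t^{k+1}(a|h)-\bar\pi(a|h)|>2^{-k-1}$ for some $a$. The $B$ averaged terms are independent, have mean $\bar\pi(a|h)$, and lie in an interval of length $2^{1-k}$. By Hoeffding's inequality, each history is bad with probability at most $2Ae^{-B/8}\le\eta\tau^{-H}$.

Let $P$ be the nominal probability that $\pi_0,\dots,\pi_{t-1}$ reach a bad history. Then $\mathbb EP\le\eta\tau^{-H}$. By (4), the probability of a bad history under any adversary is at most $H\eta+\tau^HP$.

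Take $\pi'$ from Lemma 4 and replace its decisions at bad histories by $\pi_t^{k+1}$. The new policy lies in $\Pi_{t,k+1}$. Total costs lie in $[0,1]$, so $\Phi$ increases by at most $H\eta+\tau^HP$. This has expectation at most $2H\eta$. ∎

**Theorem 1 (Sample complexity of LBPO).** Let $\epsilon,\delta\in(0,1)$ and $H=\lceil\ln(5/\epsilon)/(1-\gamma)\rceil$. Let $\eta$ be the largest of $1/2,1/4,\dots$ with $240KH^2\eta\le\epsilon$. Under Assumption 1, an $\epsilon$-solution can be found with probability at least $1-\delta$ from
$$\tilde O\left(\frac{D\,L\,H^7(H+\log M)}{\epsilon^2}\right)$$
samples. The hidden factors are polylogarithmic in $A$, $H$, $L$, $1/\epsilon$, $1/\delta$ and $\log M$. They do not depend on $|\mathcal S|$ or $|\Omega|$.

*Proof.* Put $\epsilon'=\epsilon/5$, so that $\gamma^H\le\epsilon'$. Put $J=\lceil\log_2(2/\delta)\rceil$. Choose $p$ and $n$ satisfying (3) and $p\ge\log_2(4J/(\epsilon'\delta))$. This is possible with $n=\tilde O(LH^4(H+\log M)/\epsilon^2)$.

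Replacing the time-$t$ rule of a policy in $\Pi_{t,K}$ by $\pi_t^K$ changes $\Phi$ by at most $A2^{-K}\le\eta$. By Lemma 5, the output of Algorithm 1 satisfies
$$\mathbb E\Phi(\pi)-\min\Phi\le H(23KH\eta+\eta)\le\epsilon'/2.$$
By Markov's inequality, $\Phi(\pi)\le\min\Phi+\epsilon'$ with probability at least $1/2$.

Run the algorithm for every objective threshold in $\{\epsilon',2\epsilon',\dots\}\cap(0,2]$, using the same batches for all thresholds. Repeat this $J$ times independently. For the threshold in $(V^*,V^*+\epsilon']$ we have $\min\Phi\le0$. So, with probability at least $1-\delta/2$, some candidate has objective at most $V^*+2\epsilon'$ and violations at most $\epsilon'$.

Evaluate the at most $2J/\epsilon'$ candidates on one fresh batch. By Lemma 3 and Markov's inequality, all errors are at most $8H\eta\le\epsilon'$, except with probability $2^{-p}\cdot2J/\epsilon'\le\delta/2$. Among candidates with estimated violations at most $2\epsilon'$, select the smallest estimated objective. Without truncation, this policy has objective at most $V^*+5\epsilon'$ and violations at most $4\epsilon'$.

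The number of samples is $(JHKB+1)HDn$, and $B=\tilde O(H)$. ∎

### 5.4 Extension to non-rectangular uncertainty sets

Let a parameter $\xi$ in an arbitrary non-empty set $\Xi\subseteq[0,1]^d$ determine all transitions through
$$q_\xi(\omega|s,a)\propto\mu_{s,a}(\omega)\,e^{\theta_\xi(s,a,\omega)}.$$
The function $\theta$ is known, takes values in $[0,\ln L]$, and is $G$-Lipschitz in $\xi$ for the maximum norm, with $G\ge1$. The entropy parametrisation considered by Bossens and Nitanda (2025) has this form when its exponent is bounded and Lipschitz. Each cost is now evaluated at its own worst $\xi$, which stays fixed throughout the trajectory.

**Theorem 2 (Sample complexity for non-rectangular RCMDPs).** With $H=\lceil\ln(10/\epsilon)/(1-\gamma)\rceil$, an $\epsilon$-solution of this problem can be found with probability at least $1-\delta$ from
$$\tilde O\big(DLH^7(H+d+\log(m+1))/\epsilon^2\big)$$
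samples, where logarithms of $G$ are also hidden.

*Proof.* If $\|\xi-\xi'\|_\infty\le\iota$, then $q_{\xi'}\ge e^{-2G\iota}q_\xi$. The outcome laws are therefore within $2G\iota$ in TV. By coupling, the values of any policy differ by at most $2G\iota/(1-\gamma)$.

Take $\iota=\epsilon(1-\gamma)/(4G)$ and an $\iota$-net inside $\Xi$ with at most $\lceil1/\iota\rceil^d$ points. Make one scenario for each cost and net point, with the corresponding tilts as its rules. This problem relaxes the original one and underestimates robust values by at most $\epsilon/2$. Apply Theorem 1 with accuracy $\epsilon/2$ and $M\le(m+1)\lceil1/\iota\rceil^d$. ∎

## 6 Uncertainty sets that move probability mass

When the adversary can move mass, the agent cannot tell whether it reached a state by chance or by intervention. The best use of its constraint budget then depends on the nominal probability of that individual state. Sections 6.1 and 6.2 quantify this effect in the tabular setting.

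### 6.1 Analysis of total variation and Wasserstein sets

**Lemma 6 (Upper bounds).** For any radius, an $\epsilon$-solution can be found with probability at least $1-\delta$ from

**a)** $\tilde O\big(S^2A/((1-\gamma)^2\epsilon^2)\big)$ samples, for Wasserstein or TV balls;

**b)** $\tilde O\big(SA(m+1)/((1-\gamma)^3\epsilon^2)\big)$ samples, for TV balls.

*Proof.* Part a) estimates the model. Part b) describes the relevant continuation values by $3(m+1)$ parameters. The full proof is in Appendix B. ∎

For the lower bounds, take states $x_0,x_1,\dots,x_N$, *leaves* $u_i^+,u_i^-,o_i$ for $i\in[k]$, and two states $\bot,\top$. The starting distribution gives mass $2/3$ to $x_0$ and $1/(3N)$ to each other $x_l$. Nominally, leaves move to $\bot$, while $\bot$ and $\top$ are absorbing.

From $(x_l,a)$, the nominal law gives mass $1/2$ to $\bot$ and
$$\mu_i^\pm=\frac{1\pm\Delta z_i}{4k}$$
to $u_i^\pm$. Here $\Delta\in(0,1]$, and $z=z^{l,a}\in[-1,1]^k$ is unknown, except that $z^{0,a}=0$. Define
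$$g(l,a)=\frac{\|z^{l,a}\|_1}{k},\qquad \bar g(\pi)=\frac1N\sum_{l=1}^N\sum_a\pi(a|x_l)g(l,a),\qquad g^*=\frac1N\sum_{l=1}^N\max_ag(l,a),$$
where $\pi(\cdot|x_l)$ is the decision at time zero. Put $C_\gamma=96/(\gamma(1-\gamma))$.

**Lemma 7 (Constraints encode an $\ell_1$ distance).** Let every pair have radius $1/4$, and consider one of the following:

**a)** TV balls with $k$ constraints;

**b)** Wasserstein balls for a suitable metric, with one constraint;

**c)** $\chi^2$ balls without constraints, where $k=1$ and $z\in\{0,1\}$.

There are costs and thresholds, independent of $z$, for which the problem is feasible and every $\epsilon$-solution satisfies
$$g^*-\bar g(\pi)\le C_\gamma\epsilon/\Delta.\tag{5}$$

*Proof.* We construct a Lagrangian that is linear in $\bar g$ once the decisions at the leaves are optimised. The full proof is in Appendix C.1. ∎

**Lemma 8 (Selecting the best actions).** Let $A\ge2$. There is $c_\gamma>0$, depending only on $\gamma$, such that the following holds for every $\epsilon\le c_\gamma/\log(2k)$ and a suitable $\Delta$. A learner that achieves (5) with probability at least $9/10$ for all $z$ needs at least
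$$\frac{c_\gamma NAk}{\epsilon^2\log^3(kA)}$$
samples. For $k=1$, this holds already for $z\in\{0,1\}$.

*Proof.* We hide one better action at each state, using priors with matching moments. The full proof is in Appendix C.2. ∎

### 6.2 Minimax sample complexity

**Theorem 3 (The price of constraints).** Fix $\gamma\in(0,1)$ and radius $1/4$. Let $S\ge8$, $A\ge2$, $m\ge1$ and $\epsilon\le c_\gamma/\log S$. The least number of samples with which a learner finds an $\epsilon$-solution of every feasible tabular RCMDP, with probability at least $9/10$, is

**a)** $\tilde\Theta(SA/\epsilon^2)$ for $\chi^2$ balls;

**b)** $\tilde\Theta(SA\min\{m,S\}/\epsilon^2)$ for TV balls;

**c)** $\tilde\Theta(S^2A/\epsilon^2)$ for Wasserstein balls, in the worst case over the known metric.

The notation hides constants depending on $\gamma$ and factors polylogarithmic in $S$, $A$, $m$ and $1/\epsilon$.

*Proof.* The upper bounds are Theorem 1, with $D=SA$ and $L=5/4$, and Lemma 6.

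For the lower bounds, take $N=\lfloor S/4\rfloor$. Take $k=1$ in a), $k=\min\{m,\lfloor S/8\rfloor\}$ in b), and $k=\lfloor S/8\rfloor$ in c). The construction has $N+3k+3\le S$ states. Add cost-free leaves and constraints as needed, and apply Lemmas 7 and 8. ∎

The adversaries used to bound values from below in Lemma 7 are stationary. The lower bounds therefore also hold for a static adversary.

### 6.3 Extension to general $\phi$-divergences

Fix $\phi$ and $r>0$. Let $\psi(x)$ be the largest $y$ such that Bernoulli$(y)$ lies in the ball around Bernoulli$(x)$. Then $\vartheta=\psi(0)$ is the largest mass that can leave the nominal support.

For $y>0$, the divergence of Bernoulli$(y)$ from Bernoulli$(0)$ is $\phi(1-y)+y\phi_\infty$. Hence $\vartheta=0$ exactly when $\phi$ is superlinear. If $\vartheta=1$, every ball is the whole simplex and no samples are needed.

**Theorem 4 (Dichotomy for $\phi$-divergences).** Suppose $\vartheta<1$. Fix $\gamma$ and a sufficiently small $\epsilon>0$. Let $T(m)$ be the minimax sample complexity, at confidence $9/10$, for $m$ constraints, $A=2$, $D=4$ and arbitrary finite state spaces. As $m\to\infty$:

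**a)** if $\phi$ is superlinear, then $T(m)\le(\log m)(\log\log m)^{O(1)}$;

**b)** otherwise, $T(m)=\Omega(m)$.

*Proof.* Part a) follows from Theorem 1 and Section 5.1. Part b) is proved in Appendix C.3. ∎

## 7 Conclusion

Combining robustness with constraints can make reinforcement learning statistically harder than either requirement alone, and the uncertainty set decides whether it does. For a fixed discount factor, the additional factor is polylogarithmic under $\chi^2$ uncertainty, about $\min\{m,S\}$ under TV uncertainty, and about $S$ under Wasserstein uncertainty. Under reweighting, the guarantee extends to arbitrarily large state spaces and to parametric non-rectangular sets. We have not determined the optimal dependence on the horizon, or the minimax rates when only stationary policies serve as the benchmark.

## References

- E. Altman. *Constrained Markov Decision Processes.* Chapman & Hall, 1999.
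- R. Aumann and M. Maschler. *Repeated Games with Incomplete Information.* MIT Press, 1995.
- D. Bossens and A. Nitanda. Mirror descent policy optimisation for robust constrained Markov decision processes. arXiv:2506.23165, 2025.
- L. Breiman. Bagging predictors. *Machine Learning*, 1996.
- T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.
- T. Chen, V. Forejt, M. Kwiatkowska, A. Simaitis and C. Wiltsche. On stochastic games with multiple objectives. *MFCS*, 2013.
- V. Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. *NeurIPS*, 2016.
- V. Feldman, T. Koren and K. Talwar. Private stochastic convex optimization: optimal rates in linear time. *STOC*, 2020.
- S. Ganguly and A. Ghosh. Provably efficient sample complexity for robust constrained MDP. arXiv:2511.07486, 2025.
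- D. Haussler, N. Littlestone and M. Warmuth. Predicting {0,1}-functions on randomly drawn points. *Information and Computation*, 1994.
- G. Iyengar. Robust dynamic programming. *Mathematics of Operations Research*, 2005.
- J. Jiao, Y. Han and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Transactions on Information Theory*, 2018.
- M. Kearns, Y. Mansour and A. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 2002.
- T. Kitamura et al. Near-optimal policy identification in robust constrained Markov decision processes via epigraph form. *ICLR*, 2025. Erratum in arXiv:2408.16286.
- T. Kitamura, A. Ghosh, A. Ayoub, T. Chu and C. Szepesvári. Revisiting subgradient dominance in robust MDPs. arXiv:2604.21177, 2026.
- D. Koller, N. Megiddo and B. von Stengel. Efficient computation of equilibria for extensive two-person games. *Games and Economic Behavior*, 1996.
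- S. Kusuoka. On law invariant coherent risk measures. *Advances in Mathematical Economics*, 2001.
- O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.
- M. Li, D. Kuhn and T. Sutter. Policy gradient algorithms for robust MDPs with non-rectangular uncertainty sets. Preprint, 2023.
- Y. Li. Sample average approximation for distributionally robust optimization with $\phi$-divergences. arXiv:2604.10855, 2026.
- S. Ma et al. Rectified robust policy optimization for model-uncertain constrained reinforcement learning without strong duality. arXiv:2508.17448, 2025.
- A. Nilim and L. El Ghaoui. Robust control of Markov decision processes with uncertain transition matrices. *Operations Research*, 2005.
- L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory*, 2008.
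- R. Russel, M. Benosman and J. Van Baar. Robust constrained-MDPs. arXiv:2010.04870, 2020.
- L. Shi et al. The curious price of distributional robustness in reinforcement learning with a generative model. *NeurIPS*, 2023.
- S. Vaswani, L. Yang and C. Szepesvári. Near-optimal sample complexity bounds for constrained MDPs. *NeurIPS*, 2022.
- Z. Xu, K. Panaganti and D. Kalathil. Improved sample complexity bounds for distributionally robust reinforcement learning. *AISTATS*, 2023.

## A Supporting proofs for LBPO

### A.1 One-step accuracy (Lemma 2)

Let an event have probability $F$ and empirical frequency $\hat F$. Chernoff's bound and $\mathrm{kl}(x\|F)\ge(\sqrt x-\sqrt F)^2$ give $\mathbb P(|\sqrt{\hat F}-\sqrt F|\ge z)\le2e^{-nz^2}$. Hence, for an absolute constant $C'$,
$$\big\|\sqrt{\hat F}-\sqrt F\big\|_p\le C'\sqrt{p/n},\qquad \|\hat F-F\|_p\le C'\big(\sqrt{pF/n}+p/n\big).\tag{6}$$

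**Part a).** Let $F(u)=\mu(X>u)\le\min(1,L/u^2)$, and put $I_X=\int_0^\tau|\hat F-F|\,du$. Minkowski's inequality, (6) and (3) give
$$\|I_X\|_p\le C'\big(\sqrt{Lp/n}\,\ln(e\tau)+\tau p/n\big)\le\eta.\tag{7}$$
The claim follows because $|\mathbb E_{\hat\mu}X-\mathbb E_\mu X|\le I_X$.

**Part b) for balls.** Let $w$ be an optimal density for $\sigma(v)$, and let $w^*$ be its non-increasing rearrangement on $(0,1)$. With $F(u)=\mu(v>u)$,
$$\sigma(v)=\int_0^1\mathbb E_\mu[w1\{v>u\}]\,du\le\int_0^1\!\!\int_0^{F(u)}w^*(x)\,dx\,du.$$
Realise $\hat\omega\sim\hat\mu$ as a function of a uniform $x\in(0,1)$, with $v(\hat\omega)$ non-increasing in $x$. By Jensen's inequality, $\mathbb E[w^*(x)\mid\hat\omega]$ is a feasible density for $\hat\mu$. Therefore
$$\hat\sigma(v)\ge\int_0^1\!\!\int_0^{\hat F(u)}w^*(x)\,dx\,du.$$
Assumption 1 gives $\int(w^*-\tau)_+\le\eta$ and, by monotonicity, $\min(w^*(x),\tau)\le\sqrt{L/x}$. Subtract the two displays, and repeat with $\mu$ and $\hat\mu$ exchanged, to obtain
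$$|\hat\sigma(v)-\sigma(v)|\le\eta+2\sqrt L\int_0^1\big|\sqrt{\hat F}-\sqrt F\big|\,du.$$
Now apply (6) and (3).

**Part c) for balls.** The moment bounds are Assumption 1. Couple $\omega\sim\mu$ and $\hat\omega\sim\hat\mu$ by the quantiles of $w$, so that $\mathbb E|w(\omega)-w(\hat\omega)|=I_w$. By Jensen's inequality, $\mathbb E[(q/\mu)(\omega)\mid\hat\omega]$ is feasible for $\hat\mu$. Thus, for all $v$ simultaneously,
$$\hat\sigma(v)\ge\mathbb E[w(\omega)v(\hat\omega)]\ge\mathbb E_{\hat\mu}[wv]-I_w.$$
The supremum in c) is non-negative, by taking $v=0$, so (7) applies.

**Tilts.** Here $w=g/\mathbb E_\mu g\le L$ has mean one, which gives the moment bounds. Moreover,
$$\mathbb E_{\hat\mu}[wv]-\hat\sigma(v)=\hat\sigma(v)(\mathbb E_{\hat\mu}w-1).$$
Part a) for $X=w$ gives c). Together with part a) for $X=wv$, it gives b). ∎

### A.2 Near-optimality of the expected rule (Lemma 4)

Let $\pi'$ minimise $\Phi$ among the policies beginning with $\pi_0,\dots,\pi_{t-1},\bar\pi$. Let $\lambda$ and $\nu_j$ be given by Lemma 1b. None of these depends on $Z$. Write $\hat\pi=\mathrm{Plan}(Z)$ and $\hat R=R_{\hat\pi}$. At a pair $(h,a)$, the symbols $\mathbb E_\mu$ and $\mathbb E_{\hat\mu}$ refer to the next outcome.

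**Step 1: the certificate.** Put
$$\Lambda_j(h)=\lambda_jW_{\nu_j}(h),\qquad \Lambda(h)=\sum_j\Lambda_j(h),\qquad \mathbf c(h,a)=\sum_j\Lambda_j(h)c_j(h,a).$$
Let $U(h)=0$ at length $H$, and define
$$U(h,a)=\mathbf c(h,a)+\mathbb E_\mu U(ha\,\cdot),\qquad U(h)=\min_aU(h,a).$$
Since $\mathbb E_\mu\Lambda(ha\,\cdot)\le\Lambda(h)$, induction gives $0\le U(h)\le\gamma^{|h|}\Lambda(h)$. Define
$$\Gamma(\mu,\pi)=\sum_{|h|<t,\,a}\mu(h)R_\pi(h,a)\mathbf c(h,a)+\sum_{|h|=t,\,a}\mu(h)R_\pi(h,a)U(h,a).$$
By backward induction, this is the minimum of $\sum_{h,a}\mu(h)R(h,a)\mathbf c(h,a)$ over the decisions after time $t$. Lemma 1b and (4) therefore give
$$\Phi(\pi')\le\Gamma(\mu,\pi')-\langle\lambda,b\rangle+H\eta.\tag{8}$$

**Step 2: insertion is unbiased.** Fix $|h|=t$. The weight $\hat\mu(h)$ is $\rho(s_0)$ times an average of $n^t$ indicators. Each selects one draw for every time $u<t$ and asks that it equal $\omega_u$.

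The map $\mathrm{Plan}$ is invariant under permuting the draws for any one time and law. So each indicator, multiplied by $\hat\pi(a|h)$, has the same expectation as the one that selects the first draws. Consequently,
$$\mathbb E[\hat\mu(h)\hat\pi(a|h)]=\mu(h)\,\mathbb E[\mathrm{Plan}(Z^h)(a|h)]=\mu(h)\bar\pi(a|h).$$
The rules before time $t$ are fixed, and $\mathbb E\hat\mu(h)=\mu(h)$ at every length. Hence
$$\Gamma(\mu,\pi')=\mathbb E\,\Gamma(\hat\mu,\hat\pi).\tag{9}$$

**Step 3: transfer to the empirical model.** Let $d_j(h,a)\ge0$ be the supremum in Lemma 2c for the law chosen by $\nu_j$ at $(h,a)$. Define
$$e(h,a)=\frac{\sum_j\Lambda_j(h)d_j(h,a)+\big|(\mathbb E_\mu-\mathbb E_{\hat\mu})U(ha\,\cdot)\big|}{\Lambda(h)},$$
with $e=0$ if $\Lambda(h)=0$. This depends only on the draws for time $|h|$.

The function $U(ha\,\cdot)/\Lambda(h)$ is bounded by a convex combination of truncated densities. It is therefore at most $\tau$ and has second moment at most $L$. Lemma 2a, Lemma 2c and Minkowski's inequality give $\|e(h,a)\|_p\le2\eta$.

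Let $Y(h)=\sum_j\Lambda_j(h)\hat V^j_{\hat\pi}(h)$. By (1) and the definition of $d_j$,
$$Y(h)\ge\sum_a\hat\pi(a|h)\Big[\mathbf c(h,a)+\mathbb E_{\hat\mu}Y(ha\,\cdot)-\sum_j\Lambda_j(h)d_j(h,a)\Big].$$
In the other direction, $U(h)\le\sum_a\hat\pi(a|h)U(h,a)$ and
$$U(h,a)\le\mathbf c(h,a)+\mathbb E_{\hat\mu}U(ha\,\cdot)+\big|(\mathbb E_\mu-\mathbb E_{\hat\mu})U(ha\,\cdot)\big|.$$
Unroll the inequality for $Y$ from time zero, and those for $U$ from time $t$. The terms in $\mathbf c$ coincide, leaving
$$\Gamma(\hat\mu,\hat\pi)\le\sum_j\lambda_j\hat V^j_{\hat\pi}+\sum_{u<H}E_u,\qquad E_u=\sum_{|h|=u,\,a}\hat\mu(h)\hat R(h,a)\Lambda(h)e(h,a).\tag{10}$$

**Step 4: the accumulated error.** Define $N_u$ like $E_u$, without the factor $e$. Then $N_0=1$. Taking $v=1$ in $d_j$ gives $\mathbb E_{\hat\mu}\Lambda(ha\,\cdot)\le\Lambda(h)(1+e(h,a))$. Thus $N_{u+1}\le N_u+E_u$.

Since $(x-1)_+\le x^p$ for $x\ge0$,
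$$\mathbb E(e-4\eta)_+\le4\eta\,2^{-p}\le4\eta A^{-H}.$$
In $E_u$, use $e\le4\eta+(e-4\eta)_+$, and bound $\hat R$ by one in the second term. The weight $\hat\mu(h)$ is independent of $e(h,a)$. Also, $\sum_{|h|=u,a}\mu(h)\Lambda(h)\le A^H$, because each action sequence contributes at most one. Therefore
$$\mathbb EE_u\le4\eta(\mathbb EN_u+1).$$
It follows that $\mathbb EN_u+1\le2(1+4\eta)^u\le4$, so $\mathbb EE_u\le16\eta$.

**Step 5: conclusion.** Combining (8), (9) and (10) gives $\Phi(\pi')\le\mathbb E\hat\Phi(\hat\pi)+17H\eta$. Let $\pi^\circ$ minimise $\Phi$ over $\Pi_{t,k}$. By the optimality of $\hat\pi$ and Lemma 3,
$$\mathbb E\hat\Phi(\hat\pi)\le\mathbb E\hat\Phi(\pi^\circ)\le\Phi(\pi^\circ)+4H\eta.\qquad∎$$

## B Upper bounds for total variation and Wasserstein sets (Lemma 6)

**Part a).** TV is the Wasserstein distance for the discrete metric. Consider a feasible transport from $\mu$. Apply its kernel to the common part $\min(\mu,\mu')$ of another law $\mu'$, and leave the rest of $\mu'$ in place. This transport is feasible for $\mu'$. Hence changing $\mu$ to $\mu'$ changes $\sigma(v)$ by at most $\mathrm{TV}(\mu,\mu')$, for all $v:\Omega\to[0,1]$.

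With $\tilde O(S/((1-\gamma)^2\epsilon^2))$ draws per pair, all empirical laws are within $(1-\gamma)\epsilon/3$ in TV with probability $1-\delta$. By (1), all robust values of all policies are then accurate to $\epsilon/3$. An $(\epsilon/3)$-solution of the empirical problem with thresholds $b_j+\epsilon/3$ is an $\epsilon$-solution.

**Part b).** We may assume $r\le1$. An optimal adversary moves mass $r$ from the lowest values to the highest one. For $v:\mathcal S\to[0,1]$, this gives
$$\sigma(v)=r\max v+\min_{y\in[0,1]}\big\{(1-r)y+\mathbb E_\mu(v-y)_+\big\}.\tag{11}$$
Thus $|\hat\sigma(v)-\sigma(v)|\le\sup_u|\hat\mu(v>u)-\mu(v>u)|$. By the Dvoretzky–Kiefer–Wolfowitz inequality, this exceeds $\alpha$ with probability at most $2e^{-2n\alpha^2}$.

Take $H=\lceil\ln(2/\epsilon)/(1-\gamma)\rceil$ and $1/\alpha=\lceil8H/\epsilon\rceil$. Let $\Theta$ consist of the triples $(\lambda,y,u)$, where $\lambda$ lies in an $\ell_1$ $\alpha$-net of the simplex in $\mathbb R^M$ and $y,u\in\{0,\alpha,\dots,1\}^M$. We can arrange that $\log|\Theta|=O(M\log(1/\alpha))$.

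We build polytopes $\mathcal K_t(s)\subseteq[0,\gamma^t]^M$ backwards from $\mathcal K_H(s)=\{0\}$. Call $\theta=(\lambda,y,u)$ *admissible* if every $\mathcal K_{t+1}(s')$ contains a point $x\le u$. For admissible $\theta$, choose
$$x^\theta(s')\in\arg\min\Big\{\sum_j\lambda_j(x_j-y_j)_+:\ x\in\mathcal K_{t+1}(s'),\ x\le u\Big\}.$$
Draw $n$ fresh samples per pair. Let $\mathcal K_t(s)$ be the convex hull, over actions and admissible $\theta$, of
$$\big((1-\gamma)\gamma^tc_j(s,a)+\hat\sigma_{s,a}(x_j^\theta)\big)_j.$$
The functions $x^\theta$ are independent of the fresh samples. So $n=\tilde O(M/\alpha^2)$ makes all these estimates $\alpha$-accurate with probability $1-\delta$. Assume this event.

*Every point is nearly achieved.* For each $x\in\mathcal K_t(s)$, we can construct a policy with robust cost-to-go at most $x+(H-t)\alpha$. For a generating point, play $a$ and continue with the policy for $x^\theta(s')$. For other points, use Lemma 1a.

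*Every policy is nearly represented.* Fix $a$ and any points $x(s')\in\mathcal K_{t+1}(s')$. Put $z_j=(1-\gamma)\gamma^tc_j(s,a)+\sigma_{s,a}(x_j)$. Round $\max_{s'}x_j(s')$ and the minimiser in (11) up to grid values $u_j$ and $y_j$. For $\lambda$ in the net, $\theta=(\lambda,y,u)$ is admissible, and
$$\sum_j\lambda_j\sigma(x_j^\theta)\le\sum_j\lambda_j\big[ru_j+(1-r)y_j+\mathbb E_\mu(x_j-y_j)_+\big]\le\sum_j\lambda_j\sigma(x_j)+\alpha.$$
Estimation and the net each add at most $\alpha$. Hence $\min_{x'\in\mathcal K_t(s)}\langle\lambda,x'-z\rangle\le3\alpha$ for every probability vector $\lambda$. By the minimax theorem, some $x'\in\mathcal K_t(s)$ satisfies $x'\le z+3\alpha$.

Now average over actions and use induction in (1). For the cost-to-go vector $v$ of any policy at $(t,s)$, some point of $\mathcal K_t(s)$ is at most $v+3(H-t)\alpha$.

Finally, choose $x(s)\in\mathcal K_0(s)$ to minimise $\mathbb E_\rho x_0$ subject to $\mathbb E_\rho x_j\le b_j+3H\alpha$. The associated policy has suboptimality and violations at most $4H\alpha+\gamma^H\le\epsilon$. It uses $HSAn$ samples. ∎

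## C Supporting proofs for the lower bounds

We first record a common calculation. Suppose the adversary can move at most mass $\vartheta$ away from the point mass at $\bot$, and can move that much to $\top$. Consider a cost equal to one at $\top$, and to zero at $\bot$ and the starting states. Put $\kappa=1-\gamma+\gamma\vartheta$.

For every policy, the normalised robust value is $1$ from $\top$. From $\bot$ it is $v_\bot=\gamma\vartheta/\kappa$, the solution of $v_\bot=\gamma((1-\vartheta)v_\bot+\vartheta)$. From a leaf with expected immediate cost $c$, it is $v_\bot+(1-\gamma)c$.

Call $(v-v_\bot)/(1-\gamma)$ the *excess* of a value $v$. It is $0$ at $\bot$, $c$ at a leaf, and $1/\kappa$ at $\top$, which is the largest possible. Let $\sigma_j$ be the worst-case expected excess after the first transition. Then
$$V^j_\pi=\gamma v_\bot+\gamma(1-\gamma)\langle\sigma_j\rangle,\tag{12}$$
where $\langle\cdot\rangle$ averages over the first state and action.

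### C.1 Constraints encode an $\ell_1$ distance (Lemma 7)

Unspecified costs are zero. In a) and b), $\vartheta=1/4$.

**Total variation.** The objective cost is $1$ at $\top$, $1\{a\ne1\}$ at $u_i^+$, and $(k+2)/(2k+2)$ at $u_i^-$. Constraint $i$ has cost $1\{a=1\}$ at $u_i^+$ and threshold $\gamma(1-\gamma)(k+1)/(6k)$.

Let $y_i$ be the probability of action 1 at $u_i^+$ at time one. It may depend on the first state and action. The objective's adversary moves mass $1/4$ from $\bot$ to $\top$, so
$$\sigma_0=\frac1{4\kappa}+\sum_i\Big[\mu_i^+(1-y_i)+\frac{k+2}{2k+2}\mu_i^-\Big].$$
The adversary of constraint $i$ can move that mass to $u_i^+$ instead. With $\sigma_i=(1/4+\mu_i^+)y_i$, we have $V^i_\pi\ge\gamma(1-\gamma)\langle\sigma_i\rangle$. Equality holds if action 1 is never used after time one. Substitution gives
$$\sigma_0+\frac1{k+1}\sum_i\sigma_i=\text{const}+\frac{\Delta}{8(k+1)}\sum_iz_i(1-2y_i),\tag{13}$$
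with a constant independent of $y$ and $z$.

Consider the policy that maximises $g(l,a)$ at each $x_l$ with $l\ge1$, uses $y_i=1\{z_i>0\}$, and avoids action 1 afterwards. These starting states contribute between $0$ and $(k+2)/(12k)\le(k+1)/(6k)$ to $\langle\sigma_i\rangle$. The choice of $y_i$ after $x_0$ contributes any desired value in $[0,(k+1)/(6k)]$, without affecting (13). Hence this policy can meet every constraint with equality.

**Wasserstein.** Put $o_i$ at distance $\kappa/4$ from both $u_i^+$ and $u_i^-$, and put these two at distance $\kappa/2$ from each other. All other distances between distinct states are one. The costs $(c_0,c_1)$ are:

- $(1,1)$ at $\top$;
- $(1/2,0)$ at $u_i^+$ and $(0,1/2)$ at $u_i^-$;
- $(3/4,1/4)$ at $o_i$ for action 1, and $(1/4,3/4)$ otherwise.

The threshold is $b_1=\gamma v_\bot+\gamma(1-\gamma)(1/(4\kappa)+1/6)$.

Let $y_i$ be the probability of action 1 at $o_i$ at time one. For an excess function $v$, every feasible transport has value at most
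$$\frac1{4\kappa}+\mathbb E_{\omega\sim\mu}\max_{\omega'}\big[v(\omega')-\mathrm{dist}(\omega,\omega')/\kappa\big].$$
For $c_0$, the maximum is $0$ at $\bot$, $1/2$ at $u_i^+$, and $y_i/2$ at $u_i^-$. This bound is attained. Move all mass from each $u_i^-$ to $o_i$, at transport cost at most $1/8$, and spend the remaining budget on moving mass from $\bot$ to $\top$. The argument for $c_1$ is symmetric. Thus
$$\sigma_0=\frac1{4\kappa}+\frac12\sum_i(\mu_i^++\mu_i^-y_i),\qquad \sigma_1=\frac1{4\kappa}+\frac12\sum_i\big(\mu_i^-+\mu_i^+(1-y_i)\big),$$
and
$$\sigma_0+\sigma_1=\frac1{2\kappa}+\frac38+\frac\Delta{8k}\sum_iz_i(1-2y_i).\tag{14}$$

Again maximise $g(l,a)$ and use $y_i=1\{z_i>0\}$ for $l\ge1$. At these starting states, $\sigma_1-1/(4\kappa)\in[0,1/4]$. At $x_0$ it can take any value in $[1/8,1/4]$, without affecting (14). With weights $1/3$ and $2/3$, its average can therefore be made exactly $1/6$, so the constraint holds with equality.

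**The Lagrangian argument.** Let $\mathcal L(\pi)=V^0_\pi+\sum_j\lambda_j(V^j_\pi-b_j)$, with $\lambda_j=1/(k+1)$ for TV and $\lambda_1=1$ for Wasserstein. Note that $\sum_iz_i(1-2y_i)\ge-\|z\|_1$. By (12)–(14),
$$\mathcal L(\pi)\ge C_0-c_*\Delta\,\bar g(\pi),$$
where $C_0$ is independent of $\pi$, and $c_*$ is $\gamma(1-\gamma)k/(24(k+1))$ or $\gamma(1-\gamma)/24$, respectively.

The policies constructed above attain equality, have $\bar g=g^*$, and meet their constraints with equality. Hence $V^*\le C_0-c_*\Delta g^*$. Since $\sum_j\lambda_j\le1$, every $\epsilon$-solution has $\mathcal L(\pi)\le V^*+2\epsilon$. This gives (5), because $c_*\ge\gamma(1-\gamma)/48$.

**Chi-square.** Put cost one at $u_1^+$. If its nominal probability is $x\le1/2$, its worst-case probability is $x+\frac12\sqrt{x(1-x)}$, which has slope at least one. Deterministic transitions have no uncertainty. Therefore $V^0_\pi-V^*\ge\gamma(1-\gamma)\Delta(g^*-\bar g(\pi))/12$, which implies (5). ∎

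### C.2 Selecting the best actions (Lemma 8)

We use Lemma 1 of Cai and Low (2011), together with Bernstein's estimate quoted there. For every even $\ell>0$, there are laws $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $\ell$ and
$$\beta:=\int|z|\,d\nu_1-\int|z|\,d\nu_0\ge c/\ell,$$
where $c>0$ is absolute.

**Priors.** First take $\ell=2\lceil\log_2(10k)\rceil$. If $k\ge800\ln(2A)/\beta^2$, use these laws; we call this the *large case*. Otherwise $k=O(\log^3(kA))$. In this *small case*, use the point masses at $0$ and $1$ instead, with $\beta=1$. The value $k=1$ always falls in the small case.

Put $\Delta=40C_\gamma\epsilon/\beta$, which is at most $1/20$ if $c_\gamma$ is small enough. Let $n=\lfloor k\ell/(e\Delta^2)\rfloor$ in the large case and $n=\lfloor1/(200\Delta^2)\rfloor$ in the small case.

For each $l\in[N]$, independently choose a uniform action $a_l^*$. Draw the coordinates of $z^{l,a}$ independently, from $\nu_1$ if $a=a_l^*$ and from $\nu_0$ otherwise.

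**Indistinguishability.** We claim that the two laws of $n$ samples from one pair, averaged over the respective priors, are within $1/10$ in TV.

In the small case, one sample has $\chi^2$ divergence $\Delta^2/2$. The divergence for $n$ samples is at most $e^{n\Delta^2/2}-1<1/100$, which suffices.

In the large case, condition on which samples fall in each set $\{u_i^+,u_i^-\}$. This information has the same law under both priors. Let $n_i$ be the count in set $i$. The signs in different sets are then independent. Within set $i$, they have density $\mathbb E_z\prod_{t\le n_i}(1+\Delta z\,s_t)$ relative to uniform signs $s_t$.

Expand this product in the orthonormal monomials in the signs. Terms of degree at most $\ell$ agree under the two priors, and moments differ by at most two. The TV distance in set $i$ is at most half the $L^2$ distance, and hence at most $\big(\sum_{j>\ell}\binom{n_i}j\Delta^{2j}\big)^{1/2}$. Moreover,
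$$\mathbb E\binom{n_i}j\Delta^{2j}=\binom nj\Big(\frac{\Delta^2}{2k}\Big)^j\le\Big(\frac{en\Delta^2}{2kj}\Big)^j\le2^{-j}\qquad(j>\ell).$$
By Jensen's inequality, the total distance is at most $k2^{-\ell/2}\le1/10$.

**Adaptive sampling.** Suppose the learner takes at most $nNA/100$ samples. Let it guess $a_l^*$ by drawing from its output $\pi(\cdot|x_l)$. On average over $l$, it takes more than $nA/10$ samples at $x_l$ with probability at most $1/10$.

Fix $l$, and modify the learner to stop with an arbitrary guess before exceeding that number. Let $P_a$ be the experiment with $a_l^*=a$. Let $P_0$ be the experiment in which all actions at $x_l$ use $\nu_0$. Let $\mathcal E_a$ be the event that the modified learner guesses $a$ or samples $(x_l,a)$ more than $n$ times.

This event is determined by the first $n$ draws at $(x_l,a)$ and by independent variables with the same law in both experiments. Thus $P_a(\mathcal E_a)\le P_0(\mathcal E_a)+1/10$. Also, $\sum_aP_0(\mathcal E_a)\le1+A/10$. The modified learner is therefore correct with probability at most $1/A+1/5\le7/10$. For the original learner,
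$$\mathrm{err}:=\frac1N\sum_l\big(1-\pi(a_l^*|x_l)\big)\qquad\text{satisfies}\qquad\mathbb E\,\mathrm{err}\ge1/5.\tag{15}$$

**Conclusion.** Put $X=\frac1N\sum_l\max_a\big|g(l,a)-\mathbb E[g(l,a)\mid a_l^*]\big|$. In the small case $X=0$. In the large case, Hoeffding's lemma gives $\mathbb EX\le\sqrt{\ln(2A)/(2k)}\le\beta/40$. In both cases,
$$g^*-\bar g(\pi)\ge\beta\,\mathrm{err}-2X.$$
The right side of (5) is $\beta/40$. If (5) holds with probability at least $9/10$, then
$$\mathbb E\,\mathrm{err}\le\frac1{10}+\frac1{40}+\frac2{40}<\frac15,$$
contradicting (15). So more than $nNA/100$ samples are needed. In both cases, $n$ is at least a constant depending on $\gamma$ times $k/(\epsilon^2\log^3(kA))$. ∎

### C.3 Dichotomy for $\phi$-divergences (Theorem 4b)

Here $0<\vartheta<1$. We use three facts.

- By data processing, $q(E)\le\psi(\mu(E))$ for every $q\in\mathcal U(\mu)$ and every event $E$.
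- Also by data processing, the ball contains the mixture of $\mu$, with weight $1-\vartheta$, and any point mass. To see this, apply to Bernoulli$(\vartheta)$ and Bernoulli$(0)$ the channel that sends $0$ to $\mu$ and $1$ to the point mass.
- By joint lower semicontinuity of the divergence, $\limsup_{x\to0}\psi(x)\le\vartheta$.

Take $k=\lfloor m/2\rfloor$ so large that $\psi(1/k)\le1.1\vartheta$. Let $\epsilon\le\gamma(1-\gamma)\min(\vartheta,1-\vartheta)/20$.

Use leaves $u_i^\pm$, the states $\bot,\top$, and two equally likely starting states $x_+,x_-$. For uniformly random signs $z\in\{\pm1\}^k$, the nominal law from $x_\pm$ is uniform on $\{u_i^{\pm z_i}:i\in[k]\}$, for both actions. Together with the point masses at $\bot$ and $\top$, this gives $D=4$.

The objective cost is $1$ at $\top$ and $1\{a\ne1\}$ at each leaf. Each leaf has its own constraint, with cost $1\{a=1\}$ at that leaf and threshold $\gamma(1-\gamma)\psi(1/k)/2$. Add a cost-free constraint if $m$ is odd.

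Consider the policy that plays action 1 exactly when, at time one, it is in the nominal support of its starting state. By the first fact, it is feasible and has $\sigma_0\le\vartheta/\kappa$ in (12).

For an arbitrary policy, let $y_u^\pm$ be the probability of action 1 at leaf $u$ at time one after $x_\pm$, averaged over the first action. Put
$$Y=\frac1{2k}\sum_i\Big[\big(1-y^+_{u_i^{z_i}}\big)+\big(1-y^-_{u_i^{-z_i}}\big)\Big].$$
By the second fact, the constraint at $u$ has value at least $\gamma(1-\gamma)\vartheta(y_u^++y_u^-)/2$, and $\langle\sigma_0\rangle\ge\vartheta/\kappa+(1-\vartheta)Y$. Every $\epsilon$-solution therefore satisfies
$$y_u^++y_u^-\le1.2\ \text{ for all }u,\qquad Y\le1/20.$$

A sample reveals at most one sign. After at most $k/4$ samples, at least $3k/4$ signs remain uniform, given the observations and the output. If the output satisfies the first condition, its conditional expectation of $Y$ is thus at least $\frac34(1-0.6)=0.3$. Since $Y\le1$, the second condition has probability at most $0.7/0.95<9/10$. Hence $T(m)>k/4$. ∎
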